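\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Regime switching in high-order Markov chains with given dependence and marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum information Markov chains with autoregressive dependence are studied as the order $d$ tends to infinity. The lag coefficients are nonnegative, follow a fixed profile and have a convergent sum.
For any marginal distribution with finite variance, every limit is a mixture of i.i.d.\ sequences whose mixing distribution solves Shannon's rate--distortion problem for the marginal.
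For bounded marginals satisfying a regularity condition, the chain is asymptotically a Markov-switching model. Its switching probabilities are exponentially small in $d$, and their exponents are determined.
They give the exact exponent of the sample size needed to estimate the marginal.
For every bounded marginal on the line, there is an explicit threshold on the strength of dependence. Up to the threshold any divergent sample size suffices, and above it an exponential one is necessary.
\end{abstract}

\section{Introduction}

A time series model is easier to interpret when its marginal distribution and its serial dependence are separate parameters.
Markov chains of any order with this property, called minimum information chains, were constructed on finite state spaces by \cite{Sei2024} and developed into a statistical model by \cite{SS2026}.
One reason given in \cite{Sei2024} for prescribing the marginal is that ergodicity makes it easy to estimate.
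A difficulty noted there is the curse of dimensionality at high order.

In this paper, we determine how the autoregressive chains of \cite{Sei2024} behave at high order. We take nonnegative coefficients that spread a total weight of about $\theta/2$ over $d$ lags according to a fixed profile, and let $d\to\infty$.
Although the model has no latent variable, it develops hidden regimes.

There are three results.
First, for a marginal $r$ with finite variance, the regimes and their weights are given by an optimal reproduction distribution in the rate--distortion problem for $r$ (Theorem~\ref{theorem:limit}).
Several regimes appear as soon as $\theta\sigma_*^2>1$, where $\sigma_*^2$ is the sub-Gaussian constant of $r$.
Second, if $r$ is bounded and regular in the sense of Definition~\ref{definition:regular}, the chain moves among finitely many regimes like a Markov-switching model \cite{Hamilton1989}. The switching probabilities are $\exp(-d\tau_{ij}+o(d))$, where $\tau_{ij}$ is given by a variational formula (Theorem~\ref{theorem:switching}).
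Regularity holds for almost every marginal on a finite subset of the line.
Third, under the same assumptions, the sample size needed to estimate $r$ is $\exp(d\tau_*+o(d))$, where $\tau_*$ is the bottleneck value of $(\tau_{ij})$ (Theorem~\ref{theorem:estimation}).
The lower bound applies to all locally uniformly consistent estimators, even if the dependence is known.

Weak long-range interactions are called Kac potentials in statistical mechanics.
Their limiting free energy is due to \cite{LP1966}, and mean-field models with general spin distributions are treated in \cite{EN1978}.
The closest earlier result is that of \cite{COP1993}, who obtained a two-state jump process on an exponential scale for the Ising chain in zero field; see \cite{CMP2018} for its renewal structure.
This corresponds to the symmetric binary case of Theorem~\ref{theorem:switching}, where the two phases coexist by symmetry.
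For a general marginal there is no symmetry. The external field is an unknown function, and an exponentially small change in it alters the weights of the regimes.
We avoid computing the field to this precision by using the marginal constraint and time reversal.
We also use the regeneration idea of \cite{Nummelin1978} and known properties of the rate--distortion problem \cite{Berger1971,Csiszar1974,Lindsay1983,Rose1994}.

Section~\ref{section:preliminaries} introduces the chains and recalls the rate--distortion problem.
The three theorems are stated and proved in Section~\ref{section:main}, with one large deviation lemma deferred to the Appendix.
Section~\ref{section:examples} contains examples, and Section~\ref{section:discussion} describes what remains open.

\section{Minimum information chains and the rate--distortion problem} \label{section:preliminaries}

\subsection{The chains}

Let $r$ be a distribution on $\R^p$ with finite second moment and support $\cX$.
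We abbreviate $(x_s,\ldots,x_t)$ as $x_{s:t}$ and $\int\varphi\,\dd r$ as $r(\varphi)$.
Let $J:\R\to[0,\infty)$ be an even function that vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$, and satisfies $J(0)>0$ and $\int J=1$.
For fixed $\theta>0$, consider the dependence
\[
 H(x_{1:(d+1)})=\sum_{k=1}^d\alpha_k\,x_{d+1}\cdot x_{d+1-k},
 \qquad \alpha_k=\frac{\theta}{d}J\Big(\frac kd\Big).
\]
Put $\alpha_k=0$ for all other $k$. Then
\begin{align}
 \sum_k\alpha_k\to\frac\theta2,\qquad \sum_k|\alpha_{k+1}-\alpha_k|=O(1/d).
 \label{eq:alpha}
\end{align}
All limits are taken as $d\to\infty$. The letter $C$ denotes constants depending only on $r$, $\theta$ and $J$.

For a stationary law $P$ with $n$-dimensional marginals $P^{(n)}$, the divergence rate from the i.i.d.\ law is
\[
 D(P)=\lim_n\frac1n\KL(P^{(n)}|r^{\otimes n})=\sup_n\frac1n\KL(P^{(n)}|r^{\otimes n}).
\]

\begin{definition}[minimum information chain]
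 A {\em minimum information chain} $P_d$ is a minimizer of $D(P)-E_PH$ over the stationary laws with one-dimensional marginal $r$.
\end{definition}

A minimizer exists because the feasible set is weakly compact, $D$ is lower semicontinuous and $E_PH$ is continuous on it.

Suppose that $\cX$ is bounded and $\delta:\cX\to\R$ is continuous.
The $d$-th power of the transfer operator with weight $e^{H-\delta}$ has a positive continuous kernel.
By the Perron--Frobenius--Jentzsch theorem, after a unique constant is added to $\delta$, there is a continuous $\kappa$ such that
\begin{align}
 w(\dd x_{d+1}|x_{1:d})=\exp\big(H(x_{1:(d+1)})+\kappa(x_{2:(d+1)})-\kappa(x_{1:d})-\delta(x_{d+1})\big)\,r(\dd x_{d+1})
 \label{eq:kernel}
\end{align}
is a Markov kernel. We then call $\delta$ {\em normalized}.
The kernel has a unique stationary law $P_\delta$, whose finite-dimensional marginals depend continuously on $\delta$ in total variation.
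The next lemma shows that our definition agrees with that of \cite{Sei2024}.

\begin{lemma} \label{lemma:exist}
 Let $\cX$ be bounded. Each $P_\delta$ is the unique minimum information chain for its own marginal.
 There are normalized functions $\delta_d$, uniformly bounded and uniformly Lipschitz, such that $P_{\delta_d}$ has marginal $r$.
\end{lemma}

\begin{proof}
 Under $P_\delta$, the law of $X_0$ given the other variables is proportional to $e^{\Phi\cdot x-\delta(x)}r(\dd x)$, where $\Phi=\sum_k\alpha_{|k|}X_k$ and $|\Phi|\le C$.
 Hence the marginal is $e^{\mathcal{T}\delta-\delta}r$, where
 \[
  \mathcal{T}\delta(x)=\log E\left[\frac{e^{\Phi\cdot x}}{\int e^{\Phi\cdot y-\delta(y)}r(\dd y)}\right].
 \]
 On the stationary laws with this marginal, the objective differs by a constant from the divergence rate relative to (\ref{eq:kernel}). This is the Pythagorean argument of \cite{CCC1987}, and it proves the first claim.

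 The map $\mathcal{T}$ is continuous and preserves the compact convex set of $C$-Lipschitz functions modulo constants.
 By Schauder's theorem, $\mathcal{T}\delta-\delta$ is constant for some $\delta$ in this set, and then the marginal is $r$.
 Since $|H|\le C$, normalization forces $|\log r(e^{-\delta})|\le C$. This bounds $\delta$.
\end{proof}

\subsection{The rate--distortion problem}

Shannon's problem for the source $r$ with squared error is
\begin{align}
 \mathop{\rm Minimize}_{(X,Z):\ X\sim r}\ \ I(X;Z)+\frac\theta2E|X-Z|^2,
 \label{eq:RD}
\end{align}
where $I$ is the mutual information. The law $Q$ of $Z$ in a minimizing pair is called {\em optimal}. For any distribution $Q$ on $\R^p$, put
\[
 f_Q(x)=\int e^{-\theta|x-z|^2/2}Q(\dd z),\qquad
 r_z(\dd x)=\frac{e^{-\theta|x-z|^2/2}}{f_Q(x)}r(\dd x),\qquad
 \Gamma(z)=r_z(\cX).
\]

\begin{lemma}[\cite{Berger1971,Csiszar1974,Lindsay1983}] \label{lemma:RD}
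 The minimum in (\ref{eq:RD}) is attained. A distribution $Q$ is optimal if and only if $\Gamma\le1$ on $\R^p$.
 All optimal $Q$ have the same $f_Q$ on $\cX$ and are concentrated on $\cZ=\{z\mid\Gamma(z)=1\}$.
 In a minimizing pair, the law of $X$ given $Z=z$ is $r_z$. For $z\in\cZ$, the mean of $r_z$ is $z$.
\end{lemma}

From now on, $r_z$, $\Gamma$ and $\cZ$ refer to an optimal $Q$. In particular, $r=\int r_zQ(\dd z)$.

\begin{lemma}[cf.\ \cite{Lindsay1983,Rose1994}] \label{lemma:scalar}
 If $p=1$ and $\cX$ is bounded, then $\cZ$ is finite, $|\cZ|\le|\cX|$, the laws $r_z$ ($z\in\cZ$) are linearly independent, and $Q$ is unique.
\end{lemma}

\begin{proof}
 The function $\Gamma$ is analytic and vanishes at infinity, so $K=|\cZ|$ is finite.
 If $\cX$ is finite, the zeros of $\Gamma'$ are those of a sum $\sum_{x\in\cX}a_x(x-z)e^{\theta xz}$, and Rolle's theorem allows at most $2|\cX|-1$ of them.
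 Since $K$ maxima give at least $2K-1$ zeros, we have $K\le|\cX|$.
 A nontrivial combination of the functions $e^{\theta zx}$ ($z\in\cZ$) has at most $K-1$ real zeros. This gives the independence, and hence the uniqueness.
\end{proof}

\begin{definition}[regularity] \label{definition:regular}
 The pair $(r,\theta)$ is {\em regular} if $\cX$ is bounded, $\cZ=\{z_1,\ldots,z_K\}$ is finite, $Q$ is unique, and $Q_j=Q(\{z_j\})>0$ for all $j$.
\end{definition}

We write $r_j=r_{z_j}$ whenever $\cZ$ is finite.

\begin{remark} \label{remark:generic}
 Let $Q'$ be any distribution on $\cZ$ and put $r'=\int r_zQ'(\dd z)$. Then $r'/f_{Q'}=r/f_Q$, so $Q'$ is optimal for $r'$, with the same $\Gamma$, $\cZ$ and $r_z$.
 Thus $r_1,\ldots,r_K$ are linearly independent for every regular pair.
 It also follows from Lemma~\ref{lemma:scalar} that every bounded $r$ on the line is a total variation limit of regular marginals.
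 For fixed $\theta$ and finite $\cX\subset\R$, the irregular marginals form a set with empty interior that is definable in the real exponential field. By o-minimality \cite{Wilkie1996}, it has Lebesgue measure zero.
\end{remark}

\subsection{The cost of a transition}

Let $\cX$ be bounded. Put
\[
 \delta_\infty(x)=\frac\theta2|x|^2+\log f_Q(x),\qquad \nu=e^{-\delta_\infty}r,\qquad
 \Lambda(u)=\log\int e^{u\cdot x}\nu(\dd x),
\]
so that $\log\Gamma(z)=\Lambda(\theta z)-\theta|z|^2/2$.
Let $\Lambda^*$ be the Legendre transform of $\Lambda$, and put $V(z)=\Lambda^*(z)-\theta|z|^2/2$.
A {\em profile} is a measurable function $m$ from an interval $I$ to the convex hull of $\cX$. Define
\[
 \cF_I(m)=\int_IV(m(s))\,\dd s+\frac\theta4\int_I\int_IJ(s-t)|m(s)-m(t)|^2\,\dd s\,\dd t .
\]
Functionals of this type are studied in \cite{COP1993,AB1998}.
For $z,z'\in\cZ$ and an integer $L\ge0$, let $\tau_L(z,z')$ be the infimum of $\cF_\R(m)$ over the profiles equal to $z$ on $(-\infty,0]$ and to $z'$ on $(L,\infty)$. The {\em transition cost} is
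\[
 \tau(z,z')=\inf_L\tau_L(z,z').
\]
Let $\|m\|$ be the supremum of $|\int_{I'}m|$ over subintervals $I'\subset I$.

\begin{lemma} \label{lemma:cost}
 We have $\min V=0$, and the zero set of $V$ is $\cZ$.
 For each $\eta>0$ there is $c_\eta>0$ such that, on any interval $I$ of length $2$,
 \begin{align}
  \inf_{z\in\cZ}\|m-z\|\ge\eta\quad\Longrightarrow\quad\cF_I(m)\ge c_\eta.
  \label{eq:window}
 \end{align}
 If $\cZ$ is finite, then $\tau$ is a metric on it.
 If $p=1$ and $z<z'<z''$ are in $\cZ$, then $\tau(z,z'')=\tau(z,z')+\tau(z',z'')$.
\end{lemma}

\begin{proof}
 By Legendre duality, $V\ge0$ is equivalent to $\Gamma\le1$.
 We have $V\ge-\log\Gamma$, so zeros of $V$ lie in $\cZ$.
 Conversely, $z\in\cZ$ maximizes $\Gamma$, so $\nabla\Lambda(\theta z)=z$ and $V(z)=0$.

 Suppose $\cF_I(m_n)\to0$. Since $J$ is bounded below near $0$, a subsequence of $m_n$ converges in $L^2$ and almost everywhere to a constant $z$.
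 Fatou's lemma and lower semicontinuity give $V(z)=0$. This proves (\ref{eq:window}).

 The cost is finite, as a step profile shows. Reflection gives symmetry, and concatenation gives the triangle inequality.
 Let $\cZ$ be finite, $\eta$ small and $\cF_\R(m)<c_\eta$. On each interval $[l,l+2]$, the profile is within $\eta$ of a point of $\cZ$, and overlapping intervals have the same point. Hence $\tau(z,z')\ge c_\eta$ for $z\ne z'$.
 Finally, for $p=1$ we have $\cF_\R(m)\ge\cF_\R(m\wedge z')+\cF_\R(m\vee z')$, which gives additivity.
\end{proof}

If $\cZ$ is finite and $K\ge2$, we write $\tau_{ij}=\tau(z_i,z_j)$ and $\tau_{\min}=\min_{i\ne j}\tau_{ij}$. The bottleneck value is
\[
 \tau_*=\max_{\emptyset\ne A\subsetneq\cZ}\ \min_{z\in A,\ z'\notin A}\tau(z,z').
\]
For $p=1$, this is the largest cost between neighboring points of $\cZ$.

\section{Main results} \label{section:main}

\subsection{The regimes}

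The first theorem needs neither boundedness nor regularity.

\begin{theorem} \label{theorem:limit}
 Let $r$ have finite second moment, and let $P_d$ be minimum information chains.
 Then every weak limit point of $(P_d)$ has the form
 \[
  P_Q=\int r_z^{\otimes\mathbb{Z}}\,Q(\dd z)
 \]
 with $Q$ optimal for (\ref{eq:RD}). If $Q$ is unique, then $P_d\to P_Q$.
\end{theorem}

\begin{proof}
 Let $\ell$ be the minimum in (\ref{eq:RD}), attained by $(X,Z)$ with $Z\sim Q$.
 The law $P_Q$ has marginal $r$, and $D(P_Q)\le I(X;Z)$ by convexity.
 Since $E[X|Z]=Z$, we have $E_{P_Q}H\to\frac\theta2E|Z|^2=\frac\theta2(E|X|^2-E|X-Z|^2)$. Therefore
 \[
  D(P_d)-E_{P_d}H\le\ell-\frac\theta2E|X|^2+o(1).
 \]

 Now work under $P_d$. Put $b=\lfloor\sqrt d\rfloor$ and $\bar X_k=b^{-1}\sum_{t=1}^bX_{k+t}$.
 By (\ref{eq:alpha}) and the Cauchy--Schwarz inequality,
 \[
  EH=\sum_k\alpha_kE[\bar X_0\cdot\bar X_k]+O(b/d)\le\frac\theta2E|\bar X_0|^2+o(1).
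 \]
 The two displays give
 \begin{align}
  D(P_d)+\frac{\theta}{2b}\sum_{t=1}^bE|X_t-\bar X_0|^2\le\ell+o(1).
  \label{eq:near-optimal}
 \end{align}

 Let $Y$ be $\bar X_0$ rounded to $b^{-1}\mathbb{Z}^p$. Its second moment is bounded, so its entropy is $O(\log b)$.
 Fix $n$, and let $X'_{1:n}$ be chosen uniformly from $\lfloor b/n\rfloor$ disjoint segments of length $n$ in $X_{1:b}$. Its law is $P_d^{(n)}$.
 The chain rule, superadditivity and convexity of the divergence give
 \begin{align*}
  bD(P_d)&\ge E\,\KL\big({\rm law}(X_{1:b}|Y)\,\big|\,r^{\otimes b}\big)-O(\log b)\\
  &\ge\lfloor b/n\rfloor\,\KL\big({\rm law}(X',Y)\,\big|\,r^{\otimes n}\otimes{\rm law}(Y)\big)-O(\log b).
 \end{align*}
 Pass to a subsequence along which $(X',Y)$ converges in law for every $n$. Denote the limit by $(X',Z')$, and the law of $Z'$ by $Q'$.
 From (\ref{eq:near-optimal}) and lower semicontinuity,
 \[
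  \KL\big({\rm law}(X',Z')\,\big|\,r^{\otimes n}\otimes Q'\big)+\frac\theta2\sum_{i=1}^nE|X_i'-Z'|^2\le n\ell.
 \]
 The divergence is at least $\sum_iI(X_i';Z')$, with equality only if the $X_i'$ are independent given $Z'$.
 By the definition of $\ell$, equality holds and each $(X_i',Z')$ minimizes (\ref{eq:RD}).
 Lemma~\ref{lemma:RD} shows that $Q'$ is optimal and that $X'$ has law $P_{Q'}^{(n)}$.
\end{proof}

Let $\mu$ be the mean of $r$. The sub-Gaussian constant of $r$ is
\[
 \sigma_*^2=\sup_{u\ne0}\frac{2}{|u|^2}\log\int e^{u\cdot(x-\mu)}r(\dd x)\in[0,\infty].
\]

\begin{corollary} \label{corollary:threshold}
 Let $r$ have finite second moment.
 If $\theta\sigma_*^2<1$, then $P_d$ converges to the i.i.d.\ law.
 If $\theta\sigma_*^2>1$, then no limit point of $(P_d)$ is ergodic.
\end{corollary}

\begin{proof}
 An optimal point mass must be located at $\mu$. For the point mass at $\mu$,
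 \[
  \Gamma(z)=\int e^{\theta(z-\mu)\cdot(x-\mu)-\theta|z-\mu|^2/2}r(\dd x).
 \]
 Thus it is optimal if and only if $\theta\sigma_*^2\le1$, and strict inequality gives $\cZ=\{\mu\}$.
 If $Q$ is not a point mass, the sample mean under $P_Q$ has a nondegenerate limit.
\end{proof}

\subsection{Switching between the regimes}

For bounded $\cX$ and finite $d$, the chain is ergodic, so it must move between the regimes. The next theorem describes how.

\begin{theorem} \label{theorem:switching}
 Let $(r,\theta)$ be regular with $K\ge2$, and let $(X_t)\sim P_d$.
 On an enlarged probability space there is a $\cZ$-valued semi-Markov process $(Z_t)$, jointly stationary with $(X_t)$, that has the following properties as $d\to\infty$.
 \begin{enumerate}
 \item[(i)] $P(Z_0=z_j)\to Q_j$. For every $n$, the law of $X_{1:n}$ given $Z_0=z_j$ converges to $r_j^{\otimes n}$ in total variation.
 \item[(ii)] The probabilities $\varepsilon_{ij}=P(Z_0=z_i,Z_1=z_j)$ satisfy
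 \[
  \varepsilon_{ij}=\varepsilon_{ji}=\exp(-d\tau_{ij}+o(d)).
 \]
 \item[(iii)] Put $\varepsilon_i=\sum_{j\ne i}\varepsilon_{ij}$. A sojourn at $z_i$ is followed by one at $z_j\neq z_i$ with probability $\varepsilon_{ij}/\varepsilon_i$.
 Given $j$, its length multiplied by $\varepsilon_i/Q_i$ converges in law to the standard exponential distribution.
 \end{enumerate}
\end{theorem}

In this sense, the regime behaves as a reversible Markov jump process with rates $\varepsilon_{ij}/Q_i$.
For $p=1$, the additivity of $\tau$ makes it asymptotically a birth-and-death process.

We prepare for the proof by cutting the chain into blocks $B_l=X_{((l-1)d+1):ld}$. Let $\cX$ be bounded. For blocks $x,y$ and a normalized $\delta$, put
\[
 W(x,y)=\sum_{s,t=1}^d\alpha_{d+t-s}\,x_s\cdot y_t,\qquad
 \xi(\dd x)=\exp\Big(\sum_{s<t}\alpha_{t-s}\,x_s\cdot x_t-\sum_t\delta(x_t)\Big)r^{\otimes d}(\dd x).
\]
By (\ref{eq:kernel}), the blocks form a Markov chain with kernel $e^{W(x,y)}g(y)\xi(\dd y)/g(x)$, where $g$ is proportional to $e^\kappa$.
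Let $x^*$ denote the reversed block. Then $W(y^*,x^*)=W(x,y)$ and $\xi$ is invariant under reversal. Hence, with $g$ suitably scaled, the law of $(B_1,\ldots,B_L)$ under $P_\delta$ is
\begin{align}
 g(B_1^*)\exp\Big(\sum_{l=1}^{L-1}W(B_l,B_{l+1})\Big)g(B_L)\prod_{l=1}^L\xi(\dd B_l).
 \label{eq:blocks}
\end{align}
This law is invariant under time reversal. Since $|W|\le Cd$, the equation $g(x)=\int e^{W(x,y)}g(y)\xi(\dd y)$ and the scaling imply $|\log g|\le Cd$.

Fix a small $\eta>0$. For $z\in\cZ$, let $S_z$ be the set of blocks $x$ such that $|\sum_{t\in I}(x_t-z)|\le\eta d$ for all intervals $I\subset\{1,\ldots,d\}$.
We identify $z$ with the constant block. Summation by parts and (\ref{eq:alpha}) give
\begin{align}
 |W(x,y)-W(z,y)|+|W(y,x)-W(y,z)|\le C\eta d\qquad(x\in S_z).
 \label{eq:harnack}
\end{align}
Consequently, the laws of the future started from any two blocks in $S_z$ have density ratio at most $e^{C\eta d}$.

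We call the pair $(B_l,B_{l+1})$ {\em bond} $l$. It is {\em good} if both blocks lie in a common $S_z$, and {\em bad} otherwise.
If $\cZ$ is finite, the sets $S_j=S_{z_j}$ are disjoint. We then define the {\em type} $G_l$ to be $j$ if both blocks lie in $S_j$, and $0$ if the bond is bad.
Adjacent good bonds have the same type.

A sequence of normalized functions is called {\em admissible} if it converges uniformly to $\delta_\infty$.

\begin{lemma} \label{lemma:blocks}
 Let $\cX$ be bounded. The sequence $(\delta_d)$ of Lemma~\ref{lemma:exist} is admissible.
 If $\cZ$ is finite and $\eta$ is small, the chains of any admissible sequence satisfy the following.
 \begin{enumerate}
 \item[(a)] $P(G_0=0)\to0$. For each $R$ there is $L$ such that $P(G_1=\cdots=G_L=0\mid B_0)\le e^{-Rd}$ for large $d$, uniformly in $B_0$.
 \item[(b)] For fixed $n$ and $j$, the measure $P(G_0=j,\,X_{(t+1):(t+n)}\in\cdot\,)-P(G_0=j)\,r_j^{\otimes n}$ tends to zero in total variation, uniformly in $|t|\le d$.
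 \item[(c)] There are numbers $a_j=a_j(d,\eta)$ such that, for each fixed $L\ge0$,
 \[
  P(G_0=i,\,G_{L+2}=j)=a_ia_j\exp\big(-d\tau_L(z_i,z_j)+O(\eta d)+o(d)\big).
 \]
 The constant in $O(\eta d)$ does not depend on $L$ or $\eta$.
 \end{enumerate}
\end{lemma}

The proof is given in the Appendix.
The numbers $a_j$ involve the unknown function $\kappa$, but they are controlled by the case $i=j$, $L=0$ of (c):
\begin{align}
 a_j^2=e^{O(\eta d)}P(G_0=G_2=j),\qquad P(G_0=G_2=j)=P(G_0=j)+o(1).
 \label{eq:pin}
\end{align}
In particular, $a_j\le e^{C\eta d}$. Thus, for fixed $l\ge2$ and large $d$,
\begin{align}
 P(G_0=i,\,G_l=j)\le e^{-d(\tau_{ij}-C\eta)}.
 \label{eq:upper}
\end{align}

Next we introduce regeneration times. Put $w_j=\min_{S_j\times S_j}W$.
Given the chain, we independently {\em mark} each good bond $(x,y)$ of type $j$ with probability $\frac12e^{w_j-W(x,y)}$. For large $d$, this probability lies in $[e^{-C\eta d},\frac12]$.
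A mark replaces the factor $e^{W}$ in (\ref{eq:blocks}) by a constant.
Hence the block after a mark of type $j$ has law proportional to $1_{S_j}g\,\xi$, whatever the past.
The marks therefore form a Markov renewal process, which is invariant under time reversal.
Moreover, on the event that bonds $s<t$ are marked with types $i$ and $j$, the blocks between them are distributed according to the measure
\begin{align}
 \gamma_i\gamma_j\,1_{S_i}(B_{s+1})1_{S_j}(B_t)\exp\Big(\sum_{l=s+1}^{t-1}W(B_l,B_{l+1})\Big)\prod_{l=s+1}^t\xi(\dd B_l),
 \label{eq:between}
\end{align}
where $\gamma_j=\frac12e^{w_j}\int_{S_j}g\,\dd\xi$.

Define $Z_t=z_j$ if the last mark before time $t$ has type $j$.
We shift the grid of blocks by an independent uniform offset, so that $(X_t,Z_t)$ is stationary.

\begin{lemma} \label{lemma:marks}
 Let $\cX$ be bounded, let $\cZ$ be finite with $K\ge2$, and let $0<s<\tau_{\min}$.
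 For small $\eta$ and any admissible sequence, the following hold with $T=e^{C\eta d}$.
 \begin{enumerate}
 \item[(a)] For large $d$ and any past, the next $t$ bonds carry no mark with probability at most $2e^{-t/T}$.
 \item[(b)] With probability tending to one, all good bonds $l$ with $|l|\le e^{sd}$ have type $G_0$, and $Z_t=z_{G_0}$ for $|t|\le e^{sd}$.
 \item[(c)] For bounded measurable $\varphi$ and any $n=n_d\to\infty$,
 \[
  E\Big|\frac1n\sum_{t=1}^n\big(\varphi(X_t)-r_{Z_t}(\varphi)\big)\Big|\to0.
 \]
 \end{enumerate}
\end{lemma}

\begin{proof}
 By Lemma~\ref{lemma:blocks}(a), a fixed number of bonds contains a mark with conditional probability at least $\frac12e^{-C\eta d}$. Iteration gives (a).

 By (\ref{eq:upper}) and Lemma~\ref{lemma:blocks}(a), the probability that a given bond is good and the next good bond has another type is at most $e^{-d(\tau_{\min}-C\eta)}$.
 A union bound gives the first part of (b), and (a) gives the second.

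 For (c), cut the sum into segments of a fixed length $n_0$.
 By stationarity, (b) and Lemma~\ref{lemma:blocks}(b), the upper limit is $O(n_0^{-1/2})$. Now let $n_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:switching}]
 Lemma~\ref{lemma:blocks}(a) and (b) give $r=\sum_jP(G_0=j)\,r_j+o(1)$. By linear independence, $P(G_0=j)\to Q_j$.
 Together with Lemma~\ref{lemma:marks}(b), this proves (i).
 Since $Q_j>0$, (\ref{eq:pin}) now gives the two-sided estimate $a_j=e^{O(\eta d)}$.

 Let $\pi_{ij}$ be the probability that bond $0$ has a mark of type $i$ and that the next mark has type $j$. Put $p_{ij}=\pi_{ij}/\sum_l\pi_{il}$.
 Time reversal gives $\pi_{ij}=\pi_{ji}$, and $\varepsilon_{ij}=\pi_{ij}/d$ for $i\ne j$. We claim that, for large $d$,
 \begin{align}
  e^{-d(\tau_{ij}+C\eta)}\le\pi_{ij}\le p_{ij}\le e^{-d(\tau_{ij}-C\eta)}\qquad(i\ne j).
  \label{eq:flux}
 \end{align}

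 For the lower bound, choose $L$ with $\tau_L(z_i,z_j)\le\tau_{ij}+\eta$.
 On the event of Lemma~\ref{lemma:blocks}(c), bonds $0$ and $L+2$ are marked and those between them are not, with probability at least $2^{-L-1}e^{-C\eta d}$. This gives the bound.

 For the upper bound, condition on the whole history up to a good bond of type $k$.
 By (\ref{eq:harnack}), the law of the future has density at most $e^{C\eta d}$ with respect to its law given only the type of that bond.
 Since $P(G_0=k)\to Q_k>0$, (\ref{eq:upper}) and Lemma~\ref{lemma:blocks}(a) show that the next good bond has type $l\ne k$ with probability at most $e^{-d(\tau_{kl}-C\eta)}$.
 It has type $k$ and is unmarked with probability at most $1-e^{-C\eta d}$.
 Summing over the number of such repetitions, we obtain
 \[
  p_{ij}\le\sum_{q\ge1}\ \sum_{i=i_0\ne i_1\ne\cdots\ne i_q=j}\ \prod_{u=1}^q\exp\big(-d(\tau_{i_{u-1}i_u}-C_1\eta)\big)
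 \]
 with a constant $C_1$. Each step satisfies $\tau_{kl}-C_1\eta\ge(1-2C_1\eta/\tau_{\min})\tau_{kl}+C_1\eta$.
 By the triangle inequality, the sum is at most $e^{-d(\tau_{ij}-C\eta)}\sum_{q\ge1}(Ke^{-C_1\eta d})^q$. This proves (\ref{eq:flux}).

 Call the stretch between successive marks a cycle, and measure lengths in blocks.
 A sojourn at $z_i$ consists of a geometric number of i.i.d.\ cycles from $i$ to $i$, followed by one final cycle. The first part is independent of the next state.
 The geometric parameter is $\bar p=1-p_{ii}\le e^{-d(\tau_{\min}-C\eta)}$.
 A cycle from $i$ to $i$ has mean length $\lambda\ge1$ and, by Lemma~\ref{lemma:marks}(a), variance $O(T^2)$.
 Replacing each length by $\lambda$ causes a mean square error $O(T^2/\bar p)$, which is $o(\lambda^2/\bar p^2)$ for small $\eta$.
 Thus the first part, multiplied by $\bar p/\lambda$, is asymptotically standard exponential.

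 Since $p_{ij}\ge e^{-Cd}$, Lemma~\ref{lemma:marks}(a) shows that the final cycle has mean length $O(Td)=o(1/\bar p)$ given $j$.
 By stationarity, the mean sojourn in the original time is $P(Z_0=z_i)/\varepsilon_i$. This proves (iii).

 For each fixed small $\eta$, we have obtained (i), (iii) and (\ref{eq:flux}). Letting $\eta=\eta_d$ tend to zero slowly enough gives (ii) as well.
\end{proof}

\subsection{Estimation of the marginal distribution}

Suppose that $H$ is known and $X_{1:n}$ is observed. Let $\hat r_n$ be the empirical distribution. Consistency refers to the weak topology.

\begin{theorem} \label{theorem:estimation}
 Let $(r,\theta)$ be regular with $K\ge2$, and let $n=n_d\to\infty$.
 \begin{enumerate}
 \item[(i)] If $\liminf d^{-1}\log n>\tau_*$, then $\hat r_n(\varphi)\to r(\varphi)$ in mean square for every bounded measurable $\varphi$.
 \item[(ii)] If $\limsup d^{-1}\log n<\tau_*$, then $\hat r_n$ is inconsistent.
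 Moreover, no estimator is uniformly consistent on any total variation neighborhood of $r$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 (i) The types of successive marks form a random walk on a network with conductances $\pi_{ij}$, and $\sum_{i,j}\pi_{ij}\le1$.
 The edges with $\tau_{ij}\le\tau_*$ connect the network. By (\ref{eq:flux}), all effective resistances are at most $Ke^{d(\tau_*+C\eta)}$.
 Let $\sigma$ be the first $l\ge0$ such that bond $l$ has a mark of type $1$.
 The commute time identity \cite[Chapter 10]{LevinPeres} and Lemma~\ref{lemma:marks}(a) give
 \[
  \sup_xE[\sigma\mid B_0=x]\le T_*:=e^{d(\tau_*+C\eta)}.
 \]

 Let $\bar\varphi(B)$ be the average of $\varphi-r(\varphi)$ over a block, and put $v(x)=E[\sum_{l=1}^\sigma\bar\varphi(B_l)\mid B_0=x]$.
 Marks of type $1$ are regeneration times, so the sum of $\bar\varphi$ between two successive ones has mean zero. Hence $v(B_0)=E[\bar\varphi(B_1)+v(B_1)\mid B_0]$, and
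 \[
  \Big|\sum_{l=1}^NE[\bar\varphi(B_l)\mid B_0]\Big|\le2\sup|v|=O(T_*)
 \]
 uniformly in $N$. Summing covariances gives ${\rm Var}(\hat r_n(\varphi))=O(dT_*/n)$, which tends to zero for small $\eta$.

 (ii) Choose $s_1,s_2$ with $\limsup d^{-1}\log n<s_1<s_2<\tau_*$, and take $\eta$ small.
 Let $A\subset\cZ$ attain the maximum in the definition of $\tau_*$.
 By linear independence, there is a continuous $\varphi$ with $r_z(\varphi)=1_A(z)$ on $\cZ$.
 Let $n'\to\infty$ with $n'\le2e^{s_2d}$.
 By (\ref{eq:flux}), with probability tending to one, $Z_t$ neither enters nor leaves $A$ up to time $n'$.
 Lemma~\ref{lemma:marks}(c) gives
 \begin{align}
  \hat r_{n'}(\varphi)\to{\rm Bernoulli}(Q(A))\quad\mbox{in law}.
  \label{eq:bernoulli}
 \end{align}
 Since $r(\varphi)=Q(A)\in(0,1)$, the choice $n'=n$ shows that $\hat r_n$ is inconsistent.

 For the second assertion, we construct an alternative marginal.
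 For $h\ge0$, let $\psi(h)$ be the constant that normalizes $\delta_d-h\varphi+\psi(h)$. Denote the resulting chain by $P^h$ and its marginal by $r^h$.
 By Lemma~\ref{lemma:exist}, $P^h$ is the minimum information chain for $r^h$.
 We have $|\psi(h)|\le h\sup|\varphi|$, so any choice of $h\le h_0=e^{-s_1d}$ gives an admissible sequence.

 Take $n'=d\lceil e^{s_2d}/d\rceil$. By (\ref{eq:blocks}), the log-likelihood ratio of $P^{h_0}$ to $P^0$ for $X_{1:n'}$ is
 \[
  n'\big(h_0\hat r_{n'}(\varphi)-\psi(h_0)\big)+O(d),
 \]
 and $d=o(n'h_0)$. The likelihood ratio has mean one under $P^0$, so (\ref{eq:bernoulli}) gives $\psi(h_0)\ge(1-o(1))h_0$.
 Its logarithm has nonnegative mean under $P^{h_0}$, so $r^{h_0}(\varphi)\ge1-o(1)$.
 Thus, for any fixed small $\rho>0$, continuity gives $h\in(0,h_0)$ such that $r^h$ is at total variation distance $\rho$ from $r$.

 By Lemma~\ref{lemma:blocks}, $r^h=\sum_jQ_j^hr_j+o(1)$ with $Q_j^h=P^h(G_0=j)$.
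 Linear independence has two consequences. The marginals $r^h$ stay outside a fixed weak neighborhood of $r$. Also, if $\rho$ is small, then $Q_j^h\ge\frac23Q_j$ for all $j$ and large $d$.

 It remains to compare the laws of $X_{1:n}$.
 Consider the stretch from the last mark before the observations to the first mark after them, and let $i,j$ be the types of these marks.
 Its duration is $O(n+Td^2)=o(1/h)$ with probability tending to one under both laws.
 On this event, (\ref{eq:between}) shows that its likelihood ratio is $(1+o(1))\lambda_i\lambda_j$, where $\lambda_j=\gamma_j^h/\gamma_j^0$.
 Apply this first to a single observation. By Lemma~\ref{lemma:marks}(b), both marks then have type $G_0$ with probability tending to one under both laws. Hence
 \[
  \lambda_j^2=\frac{Q_j^h+o(1)}{Q_j+o(1)}\ge\frac23-o(1).
 \]
 Therefore $P^h(\mathcal{E})\ge\frac23P^0(\mathcal{E})-o(1)$ for every event $\mathcal{E}$ determined by $X_{1:n}$.
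 An estimator that is consistent at $r$ thus stays away from $r^h$ with $P^h$-probability at least $\frac23-o(1)$.
\end{proof}

On the line, the dichotomy holds without regularity.

\begin{corollary} \label{corollary:dichotomy}
 Let $p=1$, let $\cX$ be bounded, and let $n=n_d\to\infty$.
 If $\theta\sigma_*^2\le1$, then $\hat r_n$ is consistent, however slowly $n$ grows.
 If $\theta\sigma_*^2>1$, then $\tau_{\min}>0$, and both conclusions of Theorem~\ref{theorem:estimation}(ii) hold whenever $\limsup d^{-1}\log n<\tau_{\min}$.
\end{corollary}

\begin{proof}
 By Lemma~\ref{lemma:scalar}, $Q$ is unique and $\cZ$ is finite.
 In the first case, $Q$ is a point mass and $P_d$ converges to the i.i.d.\ law. Cutting the sample into segments of fixed length, as in Lemma~\ref{lemma:marks}(c), gives consistency.

 In the second case, $Q$ has at least two atoms, and $P(G_0=j)\to Q_j$ by linear independence.
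 By Lemma~\ref{lemma:marks}(b) and (c), the sample mean converges in law to $Q$, so $\hat r_n$ is inconsistent.
 By Remark~\ref{remark:generic}, every neighborhood of $r$ contains a regular marginal with the same $\nu$, and hence the same $\tau$. Theorem~\ref{theorem:estimation}(ii) applies to it.
\end{proof}

\section{Examples} \label{section:examples}

\begin{example}[Binary marginals]
 Let $\cX=\{0,1\}$ and $r(\{1\})=q$. By \cite{KearnsSaul},
 \[
  \sigma_*^2=\frac{1-2q}{2\log((1-q)/q)},
 \]
 which is read as $1/4$ at $q=1/2$.
 If $\theta\sigma_*^2>1$, then $Q$ has two atoms and $|\cZ|\le2$, so the pair is regular.
 We have $\cZ=\{z,1-z\}$, where $z<1/2$ solves $\log((1-z)/z)=\theta(1/2-z)$.
 Thus the regimes and the switching exponent do not depend on $q$. The marginal parameter only sets the proportion of time spent in each regime.
 The case $q=1/2$ corresponds to the model of \cite{COP1993}.
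\end{example}

\begin{example}[The integer-valued autoregressive model of \cite{Sei2024}]
 For the binomial distribution with parameters $N$ and $q$, the constant $\sigma_*^2$ is $N$ times that of the preceding example.
 The numerical examples of \cite{Sei2024} use $N=5$ and $q=0.4$, for which the threshold is
 \[
  \lim_{d\to\infty}\sum_{k=1}^d\alpha_k=\log\frac32\approx0.405.
 \]
 Above this value, Corollary~\ref{corollary:dichotomy} shows that the histogram of the series needs exponentially many observations to approach the binomial distribution.
\end{example}

\begin{example}[Poisson and Gaussian marginals]
 Poisson and negative binomial distributions have $\sigma_*^2=\infty$. By Corollary~\ref{corollary:threshold}, every $\theta>0$ produces several regimes.
 For $r=N(\mu,\sigma^2)$ and $\theta\sigma^2>1$, the optimal distribution is $Q=N(\mu,\sigma^2-1/\theta)$, and $\cZ=\R$.
 Thus classical Gaussian autoregressions have a continuum of levels in the limit, rather than isolated regimes.
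\end{example}

\section{Discussion} \label{section:discussion}

\subsection{Other marginals and other dependence}

For unbounded marginals, we identified the limit points but not the switching times.
The time scale is also open when $\cZ$ is infinite, as can happen for circular data.
For irregular pairs on the line, Corollary~\ref{corollary:dichotomy} gives an exponential lower bound but not the exact exponent.
Coefficients of mixed sign are not covered. We expect them to be able to produce periodic regimes.

\subsection{Statistical inference}

The conditional likelihood of \cite{SS2026} removes the marginal from the estimation of the dependence.
Theorem~\ref{theorem:estimation} gives a further reason to do so at high order, since the marginal cannot be estimated uniformly from a sample of subexponential size.
Such a sample comes from a single regime, and its histogram estimates one of the laws $r_j$.

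Our lower bound allows all marginals near $r$ as alternatives.
A narrow parametric family may be identifiable from a single $r_j$.
It would be useful to find estimators that exploit this.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lemma:blocks}}

We start with any sequence of normalized functions that converges uniformly to some $\delta'$.
Define $\Lambda$, $V$, $\cF$ and $\Gamma(z)=\exp(\Lambda(\theta z)-\theta|z|^2/2)$ from $\nu'=e^{-\delta'}r$ in place of $\nu$.

\medskip
{\em Step 1: large deviations.}
Fix $L\ge1$, and associate with $B_1,\ldots,B_L$ the profile $m(s)=X_{\lceil sd\rceil}$ on $(0,L]$.
By Mogulskii's theorem \cite[Section 5.1]{DZ}, the profile under $(\nu')^{\otimes Ld}$ satisfies the large deviation principle in the norm $\|\cdot\|$, with speed $d$ and rate $\int_0^L\Lambda^*(m)$.
The total mass of $\nu'$ only contributes a constant, which is included in $\Lambda^*$.
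Replacing the $d$-th normalized function by $\delta'$ changes the integrals below by a factor $e^{o(d)}$.
The total interaction among the $Ld$ variables is
\[
 \frac{d\theta}{2}\int_0^L\int_0^LJ(s-t)\,m(s)\cdot m(t)\,\dd s\,\dd t+O(L).
\]
The double integral is continuous in $m$ because $J$ has bounded variation.
Put $\beta(s)=\int_s^\infty J$. Expanding the square in $\cF$, we obtain
\begin{align*}
 \mathcal{G}(m)&:=\int_0^L\Lambda^*(m)-\frac\theta2\int_0^L\int_0^LJ(s-t)\,m(s)\cdot m(t)\,\dd s\,\dd t\\
 &=\cF_{[0,L]}(m)+\frac\theta2\int_0^L\big(\beta(s)+\beta(L-s)\big)|m(s)|^2\,\dd s.
\end{align*}
Varadhan's lemma \cite[Section 4.3]{DZ} gives, for a closed set $\mathcal{M}$ of profiles,
\begin{align}
 \limsup\frac1d\log\int_{m\in\mathcal{M}}\exp\Big(\sum_{l=1}^{L-1}W(B_l,B_{l+1})\Big)\prod_{l=1}^L\xi(\dd B_l)\le-\inf_{\mathcal{M}}\mathcal{G}.
 \label{eq:LD}
\end{align}
If $\mathcal{M}$ contains all profiles, the limit exists and equality holds. This remains true, with the corresponding change in $\mathcal{G}$, when $d$ times a continuous functional is added to the exponent.

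By (\ref{eq:blocks}), the unrestricted integral is $e^{O(d)}$ uniformly in $L$.
Also, $L\min V\le\inf\mathcal{G}\le L\min V+C$. Since $L$ is arbitrary, $\min V=0$.
The proof of Lemma~\ref{lemma:cost} now applies to $\nu'$. It shows that $\Gamma\le1$, that $V$ and $1-\Gamma$ have the same zero set $\cZ'$, and that (\ref{eq:window}) holds for $\cZ'$.
Until $\nu'$ is identified, good bonds are defined using $\cZ'$.

\medskip
{\em Step 2: bad bonds.}
The bonds $1,3,\ldots,2L-1$ occupy disjoint intervals of length $2$.
By (\ref{eq:window}), (\ref{eq:LD}) and the bounds on $W$ and $\log g$, the probability given $B_0$ that at least $k$ of them are bad is at most
\[
 \exp\big(-d(kc_\eta-C)+o(d)\big).
\]
Taking $k=L$ large gives the second part of (a).
Next take $k=\lceil\epsilon L\rceil$ with $L$ large. By stationarity, a given bond is bad with probability at most $\epsilon+o(1)$. Since $\epsilon>0$ is arbitrary, the first part follows.

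\medskip
{\em Step 3: the local law and the limit of $\delta_d$.}
Fix $n$, and put $\Phi_t=\sum_{s\notin[t+1,t+n]}\alpha_{|s-t|}X_s$.
By (\ref{eq:alpha}), the law of $X_{(t+1):(t+n)}$ given the other variables is uniformly within $o(1)$, in total variation, of the $n$-fold product of
\[
 e^{\Phi_t\cdot x-\Lambda(\Phi_t)}\nu'(\dd x).
\]
If both blocks of bond $0$ lie in $S_z$, then $|\Phi_0-\theta z|\le C\eta+o(1)$.
Step 2 holds for every $\eta$, so the distance from $\Phi_t/\theta$ to $\cZ'$ tends to zero in probability.

Now let $\delta'$ be a subsequential limit of $(\delta_d)$. Pass to a further subsequence along which the law of $\Phi_0/\theta$ converges to some $Q'$, which is concentrated on $\cZ'$.
The marginal is $r$ for every $d$, and $\Lambda(\theta z)=\theta|z|^2/2$ on $\cZ'$. Hence
\[
 r(\dd x)=\int e^{\theta z\cdot x-\theta|z|^2/2}Q'(\dd z)\,\nu'(\dd x)=e^{\theta|x|^2/2}f_{Q'}(x)\,\nu'(\dd x).
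\]
The function $\Gamma$ built from $\nu'$ is therefore the one built from $Q'$.
Since $\Gamma\le1$, Lemma~\ref{lemma:RD} shows that $Q'$ is optimal, and so $\delta'=\delta_\infty$.
By Lemma~\ref{lemma:exist} and the Arzel\`a--Ascoli theorem, $(\delta_d)$ is admissible.

For the rest of the proof, take any admissible sequence and let $\cZ$ be finite.
With probability tending to one, the blocks $B_{-2},\ldots,B_3$ all lie in $S_{G_0}$.
For small $\eta$ and $|t|\le d$, the point $z_{G_0}$ is then the point of $\cZ$ nearest to $\Phi_t/\theta$. The conditional law above gives (b).

\medskip
{\em Step 4: two good bonds.}
Apply (\ref{eq:blocks}) to $B_0,\ldots,B_{L+3}$, with $B_0,B_1\in S_i$ and $B_{L+2},B_{L+3}\in S_j$.
In the interactions of bonds $1,\ldots,L+1$, replace $B_1$ by $z_i$ and $B_{L+2}$ by $z_j$. By (\ref{eq:harnack}), this costs a factor $e^{O(\eta d)}$.
The integral then factorizes as $a_ia_j\Xi$, where
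\begin{align*}
 a_j&=e^{W(z_j,z_j)/2}\int_{S_j}\int_{S_j}e^{W(x,y)}g(y)\,\xi(\dd x)\xi(\dd y),\\
 \Xi&=e^{-W(z_i,z_i)/2-W(z_j,z_j)/2}\int\exp\Big(\sum_{l=1}^{L+1}W(B_l,B_{l+1})\Big)\prod_{l=2}^{L+1}\xi(\dd B_l),
\end{align*}
with $B_1=z_i$ and $B_{L+2}=z_j$ in the last line.
The left end gives the same constants as the right end because $S_i$ and $\xi$ are invariant under reversal.

Put $\bar\beta=\int_0^1\beta$. For constant blocks, $W(z,z')=d\theta\bar\beta\,z\cdot z'+O(1)$.
If $L=0$, this gives $-d^{-1}\log\Xi\to\theta\bar\beta|z_i-z_j|^2/2=\tau_0(z_i,z_j)$.
If $L\ge1$, Step 1 shows that $-d^{-1}\log\Xi$ converges to the infimum over $m$ of
\[
 \mathcal{G}(m)-\theta\int_0^L\big(\beta(s)z_i+\beta(L-s)z_j\big)\cdot m(s)\,\dd s+\frac{\theta\bar\beta}{2}\big(|z_i|^2+|z_j|^2\big).
\]
This expression equals
\[
 \cF_{[0,L]}(m)+\frac\theta2\int_0^L\big(\beta(s)|m(s)-z_i|^2+\beta(L-s)|m(s)-z_j|^2\big)\,\dd s,
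\]
which is $\cF_\R$ of the profile extended by $z_i$ on the left and $z_j$ on the right.
Its infimum is $\tau_L(z_i,z_j)$, and (c) follows. \qed

\end{document}
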